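# Competitive Gradient Descent and the Ma–Trudinger–Wang Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive gradient descent (CGD) uses the interaction between two players to suppress cycling. We determine the interactions for which this works regardless of the minimizing player's own, arbitrarily nonconvex, cost. We consider CGD with weak regularization and damped steps, in zero-sum games where the maximizer's best response is a diffeomorphism. The answer is the weak Ma–Trudinger–Wang (MTW) condition from the regularity theory of optimal transport. If the interaction satisfies it, an explicit function decreases at every step. In analytic games, orbits that stay in a compact set then converge, and they almost never converge to strict saddles of the worst-case loss. If the interaction violates the condition at a single point, then some game with that interaction has an attracting cycle, which traps the algorithm for all sufficiently weak regularization and all sufficiently small steps.

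## 1 Introduction

**Competitive gradient descent:** Consider a smooth zero-sum game $\min_x\max_y f(x,y)$. Schäfer and Anandkumar [19] proposed to update both players by the Nash equilibrium of a bilinear approximation of $f$, with a quadratic penalty of weight $1/\eta$. The only second derivative this uses is the mixed Hessian $N=D^2_{xy}f$. If we write
$$f(x,y)=g(x)+c(x,y)-h(y),$$
then $N$ depends only on the *interaction* $c$, and not on the *own costs* $g$ and $h$.

**The role of symmetry:** One argument for the bilinear model in [19] is that it respects changes of coordinates made by each player separately. The Euclidean penalty breaks this symmetry, and letting $\eta\to\infty$ restores it. The behavior of weakly regularized CGD should therefore be governed by a property of $c$ that does not depend on the players' coordinates. Bounds on the eigenvalues of the Hessian are not such a property.

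**Which interactions rule out cycling?** The outlook of [19] asks for a nonconvex convergence theorem like the one for gradient descent, and names the lack of a measure of progress as the obstacle. No such theorem covers all games [5, 10]. We ask instead for which interactions $c$ it holds for every $g$.

**Existing works:** The guarantees for CGD in [19] require curvature inequalities at every point. Vyas and Azizzadenesheli [21] introduced the damped version studied here, under the name competitive gradient optimization. They prove convergence when the interaction outweighs the negative curvature, or under a Minty-type coherence condition. Grimmer et al. [4] give a sharp interaction-dominance condition for the proximal point method. All these conditions restrict $g$.

Other algorithms handle a nonconvex $g$ by other means. Gradient descent ascent (GDA) converges in nonconvex–strongly-concave games if the players' timescales are sufficiently separated [2, 11]. Without separation, even a two-sided Polyak–Łojasiewicz condition is insufficient [15]. Local minimax points can also be found using restarts and global exploration [6]. Games with hidden convexity can be solved by preconditioning with the Jacobians of the hidden maps [14, 18].

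The MTW condition was introduced to prove smoothness of optimal transport maps [13], and Loeper [12] showed that its weak form is necessary for their continuity. Kim and McCann [7] identified it as a curvature condition on $D^2_{xy}c$. The stronger condition of nonnegative cross-curvature gives convexity of screening problems [3] and rates for alternating *minimization* [9]. We know of no earlier connection between these conditions and cycling in min-max dynamics.

**Our contributions:** We show that, for games in which the maximizer's best response is a diffeomorphism, the weak MTW condition is necessary and sufficient for weakly regularized CGD to avoid cycling. The sufficient direction (Theorem 2.3) gives a measure of progress and a nonconvex convergence theorem. It uses the same stepsizes for both players, assumes nothing about $g$ beyond smoothness, and allows an arbitrary smooth generator. The necessary direction (Theorem 2.4) turns any pointwise violation of the condition into an attracting cycle. Its proof reduces every violation to one quartic model, in which we construct the cycle directly.

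## 2 Weakly regularized competitive gradient descent

We write $z=(x,y)$. All functions are $C^\infty$, and norms are Euclidean.

> **Algorithm 1: Damped CGD** [19, 21]. Fix $\eta,\tau>0$ and iterate $z_{k+1}=z_k+\tau\Delta_\eta(z_k)$, where $\Delta_\eta=(\Delta x,\Delta y)$ is the unique solution of
> $$\frac{\Delta x}{\eta}+N\Delta y=-\nabla_xf,\qquad \frac{\Delta y}{\eta}-N^\top\Delta x=\nabla_yf. \tag{1}$$

The choice $\tau=1$ is the original algorithm.

**Removing the penalty:** Where $N$ is invertible, $\Delta_\eta=V+O(1/\eta)$ locally uniformly, with
$$V=\big(-N^{-\top}\nabla_yf,\;-N^{-1}\nabla_xf\big).$$
We call $\dot z=V(z)$ the *limit flow*. For bilinear $c$ it is a damped Hamiltonian system of the kind used in Hamiltonian descent [16]. In general it contracts the symplectic form of Kim and McCann [7].

**Theorem 2.1.** *The field $V$ is covariant under separate changes of coordinates in $x$ and in $y$, and is unchanged when $f$ is multiplied by a nonzero constant. Its flow $\varphi_t$ and the one-form $\lambda=\nabla_xf\cdot dx-\nabla_yf\cdot dy$ satisfy*
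$$\lambda(V)=0,\qquad \varphi_t^*\lambda=e^{-2t}\lambda .$$

*Proof.* Under changes of coordinates with Jacobians $A$ and $B$, the data become $A^\top\nabla_xf$, $B^\top\nabla_yf$ and $A^\top NB$. The components of $V$ are thus multiplied by $A^{-1}$ and $B^{-1}$. A constant factor in $f$ cancels.

Next, $d\lambda=-2\sum N_{ij}\,dx_i\wedge dy_j$, so
$$\iota_Vd\lambda=-2\big(N^\top V_x\cdot dy-NV_y\cdot dx\big)=-2\lambda .$$
Evaluating on $V$ gives $\lambda(V)=0$. Cartan's formula then gives $\mathcal L_V\lambda=-2\lambda$. ∎

**Bilinear or biquadratic:** Let $X,Y\subset\mathbb R^n$ be open. We call $c:X\times Y\to\mathbb R$ *admissible* if all the maps $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are diffeomorphisms onto open convex sets. These are the usual standing assumptions of transport regularity theory. Define
$$\mathfrak S(\xi,\zeta)=D^4_{xxyy}c[\xi,\xi,\zeta,\zeta]-D^3_{xxy}c[\xi,\xi,\cdot]^\top N^{-1}D^3_{xyy}c[\cdot,\zeta,\zeta]. \tag{2}$$
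Let $x_s$ and $y_t$ be curves with initial velocities $\xi$ and $\zeta$. The chain rule gives
$$\mathfrak S(\xi,\zeta)=\partial_s^2\partial_t^2\,c(x_s,y_t)\big|_{s=t=0}\quad\text{if } s\mapsto\nabla_yc(x_s,y_0)\text{ is affine}. \tag{3}$$
Up to own costs, separate changes of coordinates make $c$ bilinear to third order at any given point. The first term that remains is the biquadratic form $\mathfrak S/4$ (Appendix B.3). The weak MTW condition for the transport cost $-c$ is
$$\mathfrak S(\xi,\zeta)\ge0\quad\text{at every point, whenever }\xi^\top N\zeta=0. \tag{MTW}$$

**A measure of progress:** Let $U\subset X$ and $W\subset Y$ be open. We call the game $f=g+c-h$ on $U\times W$ *responsive* if $f(x,\cdot)$ has a unique maximizer $b(x)\in W$ for each $x\in U$, and $b:U\to W$ is a diffeomorphism. In particular, every strategy of the maximizer is a best response to something.

This property does not involve $g$ and is preserved by separate changes of coordinates. For an admissible $c$ on $\mathbb R^n\times\mathbb R^n$, it holds whenever each $f(x,\cdot)$ is strongly concave and each $\nabla_yc(\cdot,y)$ is onto $\mathbb R^n$.

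Our measure of progress is the worst-case loss plus the maximizer's regret:
$$\Phi(x)=\max_yf(x,y),\qquad E=\Phi+(\Phi-f).$$
Potentials of this type are used for two-timescale GDA [22]. With these particular weights, CGD satisfies an exact identity.

**Lemma 2.2.** *In any dimensions, suppose that $\Phi$ is differentiable and that $e$ satisfies $Ne=\nabla\Phi-\nabla_xf$. Then*
$$\nabla E\cdot\Delta_\eta=-2\,e\cdot\nabla_yf+\frac{|e|^2-|\Delta x|^2-|\Delta y-e|^2}{\eta}. \tag{4}$$
*If $N$ is invertible, then $\nabla E\cdot V=-2\,e\cdot\nabla_yf$.*

*Proof.* We have $\nabla E\cdot\Delta_\eta=2e\cdot N^\top\Delta x+\nabla_xf\cdot\Delta x-\nabla_yf\cdot\Delta y$. By (1), the first term is $2e\cdot(\Delta y/\eta-\nabla_yf)$ and the other two sum to $-|\Delta_\eta|^2/\eta$. Completing the square gives (4). For the last claim, let $\eta\to\infty$. ∎

For bilinear $c$ we can take $e=b(x)-y$. In general, $e$ points toward the best response along a curve on which $\nabla_xc(x,\cdot)$ is affine. We will show that (MTW) makes this an ascent direction for the maximizer.

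**Results on convergence and cycling:** We state the convergence theorem for games with a generator $\mathcal G$ and a discriminator $\mathcal D$:
$$f(x,y)=g(x)+c(\mathcal G(x),\mathcal D(y))-h(\mathcal D(y)). \tag{5}$$
Here $c-h$ is responsive on $U\times W$, the map $\mathcal G$ is any smooth map into $U$, and $\mathcal D$ is a submersion onto $W$. The variables $x,y$ range over open sets whose dimensions may differ. Identity maps give back the responsive games. The following two theorems are proved in the appendices.

**Theorem 2.3.** *Let $c$ be admissible and satisfy (MTW). Let $f$ have the form (5), and let $K$ be a compact subset of its domain. There is $\mu>0$, independent of $g$, such that for every $\eta\ge1/\mu$ and all sufficiently small $\tau$:*

1. *For all $z\in K$,*
$$E(z+\tau\Delta_\eta)\le E(z)-\frac{\tau}{4\eta}|\Delta_\eta|^2 .$$
*In particular, if $K$ is a sublevel set of $E$, orbits starting in $K$ stay in $K$.*
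2. *Every orbit that stays in $K$ satisfies $\sum_k|\nabla f(z_k)|^2<\infty$. It converges if $g,c,h,\mathcal G,\mathcal D$ are real analytic, or if $K$ contains finitely many critical points of $f$.*
3. *At the limit $(x^*,y^*)$ of such an orbit, $y^*$ is a global best response to $x^*$ and $\nabla\Phi(x^*)=0$. Outside a Lebesgue null set of starting points, also $D^2\Phi(x^*)\succeq0$.*

**Theorem 2.4.** *Suppose that at some point $D^2_{xy}c$ is invertible and $\mathfrak S(\xi,\zeta)<0$ for a pair with $\xi^\top N\zeta=0$. Then every neighborhood of that point contains a set $U\times W$ carrying a responsive game $g+c-h$ whose limit flow has a hyperbolic attracting periodic orbit.*

*For this game there are a nonempty open set $O$, a compact set $K$ without critical points of $f$, and $\eta_0,\tau_0>0$ with the following property. For all $\eta\ge\eta_0$ and $\tau\le\tau_0$, every orbit of Algorithm 1 starting in $O$ stays in $K$.*

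Together they answer our question.

**Corollary 2.5.** *For an admissible interaction $c$, the following are equivalent.*

- *(a) $c$ satisfies (MTW).*
- *(b) In every responsive game with interaction $c$, the function $E$ decreases strictly along nonconstant trajectories of the limit flow.*
- *(c) In no such game does the limit flow have a nonconstant periodic orbit.*
- *(d) For every such game and every compact $K\subset U\times W$, for all large $\eta$ and then all small $\tau$, the orbits of Algorithm 1 that stay in $K$ satisfy $\nabla f(z_k)\to0$.*

*Proof.* Assume (a). By Lemmas 2.2 and A.2, $\dot E\le0$, with equality only where $y=b(x)$. If $y=b(x)$ on a time interval, then $\nabla_yf=0$ there. Hence $x$, and with it $y$, is constant. This gives (b), which implies (c). Theorem 2.3 gives (d). If (a) fails, Theorem 2.4 shows that (c) and (d) fail. ∎

**Why not drop the other hypotheses?** Each of the following is needed.

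- *Damping:* Consider the responsive game
$$f=-\tfrac32x_1^2+2x_1y_1-\tfrac12y_1^2+4x_2^2+x_2y_2-4y_2^2 ,$$
whose interaction is bilinear and whose $\Phi$ is strongly convex. For $\tau=1$ the iteration matrix has two blocks, with determinants
$$\frac{(1+3\eta)(1-\eta)}{1+4\eta^2}\quad\text{and}\quad\frac{(1-8\eta)^2}{1+\eta^2}.$$
The first exceeds $1$ for $\eta<18/63$ and the second for $\eta>16/63$. Undamped CGD is therefore unstable for every $\eta$.
- *Weak regularization:* The threshold $\eta\ge1/\mu$ cannot be lowered by more than a factor of two, as the first test case below shows.
- *Surjectivity of the best response:* Without it, cycles can occur under (MTW), even if $f$ is strongly concave in $y$ (Remark B.1).

## 3 Flat, positively curved, or negatively curved?

We apply the criterion to three test cases.

- **Hidden bilinear interactions.** Let $f=g(x)+\mathcal G(x)\cdot y-h(y)$, with $h$ a $\mu$-strongly convex function on $\mathbb R^n$. Here $\mathfrak S=0$. The vector $e$ is the best response minus $y$, and $e\cdot\nabla_yf\ge\mu|e|^2$ everywhere. Theorem 2.3 holds with this $\mu$, whatever $g$ and $\mathcal G$ are.

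  To test the threshold, take $f=-\frac p2x^2+axy-\frac\mu2y^2$ with $p=a^2/\mu-1$, so that $\Phi=x^2/2$. Then
$$\operatorname{tr}D\Delta_\eta=-\frac{2a^2+(\mu-p)/\eta}{\eta^{-2}+a^2}.$$
For $\eta<1/(2\mu)$ and large $a$ this is positive, so the solution is unstable for every $\tau$. In the same game, the GDA flow is asymptotically stable only if the maximizer is faster by a factor exceeding $p/\mu$. That factor grows with the interaction, while the threshold for $\eta$ does not.

- **Perturbed bilinear interactions.** Let $c=x\cdot y+A(x)B(y)$ on $\mathbb R^n\times\mathbb R^n$, with $\sup|\nabla A|\,\sup|\nabla B|<1$. This interaction is admissible, since each gradient map is the identity plus a contraction. As computed in [13, 7], formula (2) gives
$$\mathfrak S(\xi,\zeta)=\frac{D^2A[\xi,\xi]\;D^2B[\zeta,\zeta]}{1+\nabla A\cdot\nabla B}.$$
For $n\ge2$ and $|\kappa|<1$, the interaction
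$$x\cdot y+\kappa\sqrt{1+|x|^2}\sqrt{1+|y|^2}$$
therefore rules out cycling exactly when $\kappa\ge0$. An arbitrarily small negative $\kappa$ permits attracting cycles, although it makes the maximizer's problem more concave.

- **The log-sum-exp interaction.** For $c=\log(1+\sum_ie^{x_i+y_i})$, both gradient maps are diffeomorphisms onto an open simplex. Here $\mathfrak S=-2(\xi^\top N\zeta)^2$; see [9, Example 2.13], which uses the opposite sign. So $\mathfrak S$ takes negative values, yet (MTW) holds and cycling is ruled out. Nonnegative cross-curvature, meaning $\mathfrak S\ge0$ on all pairs, is thus strictly more than CGD needs.

## 4 Conclusion and outlook

In responsive games, the cycling of weakly regularized CGD is decided by the sign, on pairs with $\xi^\top N\zeta=0$, of the first term of the interaction that separate changes of coordinates cannot remove. Three limitations remain. The admissible damping $\tau$ depends on the game, and we do not claim a better iteration complexity than two-timescale methods. The cycles of Theorem 2.4 use own costs built for the purpose, and we do not know how often they arise in applications. Finally, both the one-form $\lambda$ and identity (4) rely on the zero-sum structure, so general-sum games would need a different argument.

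## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

[2] T. Fiez, L. Ratliff, E. Mazumdar, E. Faulkner, A. Narang. Global convergence to local minmax equilibrium in classes of nonconvex zero-sum games. NeurIPS, 2021.

[3] A. Figalli, Y.-H. Kim, R. McCann. When is multidimensional screening a convex program? *J. Econom. Theory* 146, 2011.

[4] B. Grimmer, H. Lu, P. Worah, V. Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. arXiv:2006.08667.

[5] Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. ICML, 2021.

[6] H. Hu, D. Simchi-Levi. Beyond second-order stationarity: finding local minimax points with gradient and comparison oracles. arXiv:2611.38362.

[7] Y.-H. Kim, R. McCann. Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.* 12, 2010.

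[8] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[9] F. Léger, P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv:2305.04917.

[10] A. Letcher. On the impossibility of global convergence in multi-loss optimization. ICLR, 2021.

[11] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[12] G. Loeper. On the regularity of solutions of optimal transportation problems. *Acta Math.* 202, 2009.

[13] X.-N. Ma, N. Trudinger, X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* 177, 2005.

[14] A. Mladenovic, I. Sakos, G. Gidel, G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. ICLR, 2022.

[15] J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.

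[16] B. O'Donoghue, C. Maddison. Hamiltonian descent for composite objectives. NeurIPS, 2019.

[17] L. Rifford, R. Ruggiero. Generic properties of closed orbits of Hamiltonian flows from Mañé's viewpoint. *Int. Math. Res. Not.*, 2012.

[18] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. NeurIPS, 2023.

[19] F. Schäfer, A. Anandkumar. Competitive gradient descent. NeurIPS, 2019. arXiv:1905.12103.

[20] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[21] A. Vyas, K. Azizzadenesheli. Competitive gradient optimization. arXiv:2205.14232.

[22] J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

## A Proofs of convergence

Throughout this appendix, $c$ is admissible and satisfies (MTW). The first lemma is Loeper's maximum principle [12]. For completeness we give a proof along the lines of [7] and [20, Chapter 12].

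**Lemma A.1.** *Let $x,x'\in X$, and let $y_t$, $t\in[0,1]$, be a curve on which $\nabla_xc(x,y_t)$ is affine in $t$. Put $u(t)=c(x',y_t)-c(x,y_t)$. If $\dot u(0)>0$, then $\dot u>0$ on $[0,1]$.*

*Proof.* The curve is nonconstant, so $\dot y_t\ne0$ for all $t$. For fixed $t$, give each $a\in X$ the coordinate $q=\nabla_yc(a,y_t)-\nabla_yc(x,y_t)$. It ranges over an open convex set $\Omega_t$ containing $0$. Define
$$w_t(q)=\partial_t^2\big[c(a,y_t)-c(x,y_t)\big],$$
with the derivative taken at fixed $a$. Then $w_t(0)=0$. Also $\nabla w_t(0)=0$, because $\partial_t^2\nabla_xc(x,y_t)=0$.

Suppose $q\in\Omega_t$ and $q\cdot\dot y_t=0$. The point $a_s$ with coordinate $sq$ satisfies $\dot a_s^\top N(a_s,y_t)\dot y_t=q\cdot\dot y_t=0$. By (3) and (MTW), $s\mapsto w_t(sq)$ is convex on $[0,1]$. Hence $w_t(q)\ge0$.

Let $q_t$ be the coordinate of $x'$, so that $\dot u=q_t\cdot\dot y_t$ and $\ddot u=w_t(q_t)$. Suppose $\dot u$ has a first zero $t_1$. For $t$ near $t_1$, the projection of $q_t$ onto $\dot y_t^\perp$ lies in $\Omega_t$, at distance $O(|\dot u|)$ from $q_t$. Thus $\ddot u\ge-C|\dot u|$ near $t_1$. So $e^{Ct}\dot u$ is positive and nondecreasing just before $t_1$, which contradicts $\dot u(t_1)=0$. ∎

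**Lemma A.2.** *In a responsive game, let $e=N^{-1}\big(\nabla_xc(x,b(x))-\nabla_xc(x,y)\big)$. Then $Ne=\nabla\Phi-\nabla_xf$, and $e\cdot\nabla_yf>0$ whenever $y\ne b(x)$. On each compact subset of $U\times W$ there is $\mu>0$, independent of $g$, such that*
$$e\cdot\nabla_yf\ge\mu|e|^2. \tag{6}$$

*Proof.* The first claim follows from $\nabla\Phi(x)=\nabla_xf(x,b(x))$.

Let $y\ne b(x)$. Put $x'=b^{-1}(y)\ne x$ and $\psi=c(x',\cdot)-c(x,\cdot)$. Then
$$\psi(y)-\psi(b(x))=\big[f(x',y)-f(x',b(x))\big]+\big[f(x,b(x))-f(x,y)\big]>0 .$$
Since $\nabla_yf(x',y)=0$, we have $\nabla\psi(y)=-\nabla_yf(x,y)$. This vector is nonzero because $\nabla_yc(\cdot,y)$ is injective.

Let $\tilde\psi$ denote $\psi$ in the coordinate $\nabla_xc(x,\cdot)$, whose range is open and convex. Let $p$ and $p^*$ be the coordinates of $y$ and $b(x)$. For all $p'$ near $p^*$ we have $\tilde\psi(p')<\tilde\psi(p)$. Lemma A.1, applied to the segment from $p$ to $p'$, gives $\nabla\tilde\psi(p)\cdot(p'-p)\le0$. As $\nabla\tilde\psi(p)\ne0$ and $p'$ ranges over a neighborhood of $p^*$, the inequality is strict at $p^*$:
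$$0>\nabla\tilde\psi(p)\cdot(p^*-p)=-\nabla_yf\cdot N^{-1}(p^*-p)=-e\cdot\nabla_yf .$$

It remains to bound $e\cdot\nabla_yf/|e|^2$ from below near the graph of $b$. The matrix $Q=-D^2_{yy}f(x,b(x))$ is positive semidefinite. Differentiating $\nabla_yf(x,b(x))=0$ gives $Q\,Db=N^\top$, so $Q\succ0$. With $d=b(x)-y$ we have, locally uniformly,
$$e=d+O(|d|^2),\qquad\nabla_yf=Qd+O(|d|^2).$$
This gives (6) near the graph, and compactness gives it elsewhere. Neither $e$ nor $\nabla_yf$ involves $g$. ∎

*Proof of Theorem 2.3.* A subscript $0$ denotes quantities of the game $c-h$, evaluated at $(\mathcal G(x),\mathcal D(y))$. Let $J_{\mathcal G}$ and $J_{\mathcal D}$ be the Jacobians. Since $\mathcal D$ is onto, $\Phi=g+\Phi_0\circ\mathcal G$ is smooth. Moreover,
$$N=J_{\mathcal G}^\top N_0J_{\mathcal D},\qquad\nabla\Phi-\nabla_xf=J_{\mathcal G}^\top N_0e_0 .$$
Put $e=J_{\mathcal D}^\top(J_{\mathcal D}J_{\mathcal D}^\top)^{-1}e_0$. Then $Ne=\nabla\Phi-\nabla_xf$. By Lemma A.2, on $K$,
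$$e\cdot\nabla_yf\ge\mu_0|e_0|^2\ge\mu|e|^2,\qquad \mu:=\mu_0\min_K\lambda_{\min}(J_{\mathcal D}J_{\mathcal D}^\top)>0 .$$

*Part 1.* For $\eta\ge1/\mu$, identity (4) gives
$$\nabla E\cdot\Delta_\eta\le-\frac{|e|^2+|\Delta x|^2+|\Delta y-e|^2}{\eta}\le-\frac{|\Delta_\eta|^2}{2\eta}.$$
Choose $r>0$ such that the closed $r$-neighborhood of $K$ lies in the domain, and let $M>0$ bound $\|D^2E\|$ there. Taylor's formula proves the claim whenever $\tau\max_K|\Delta_\eta|\le r$ and $\tau\le1/(2\eta M)$.

*Part 2.* Summing Part 1 gives $\sum_k|\Delta_\eta(z_k)|^2<\infty$. By (1), $|\nabla f|\le(\eta^{-1}+\|N\|)|\Delta_\eta|$, so the gradients are square summable. The steps tend to zero, so the set of accumulation points is a connected set of critical points. If there are finitely many critical points, the orbit converges.

In the analytic case we use the standard Łojasiewicz argument [1]. The function $E$ is analytic by the implicit function theorem. Since $|e|\le|\nabla_yf|/\mu$,
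$$|\nabla E(z_k)|\le|\nabla f|+2\|N\||e|\le C|z_{k+1}-z_k| .$$
Let $a_k=E(z_k)-\lim_jE(z_j)$. If some $a_k$ is zero, the orbit is eventually constant. Otherwise, the Łojasiewicz gradient inequality and compactness give $\vartheta\in(0,1)$ with $a_k^\vartheta\le C'|\nabla E(z_k)|$ for large $k$. Concavity and Part 1 then yield, for some $C''>0$,
$$a_k^{1-\vartheta}-a_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{a_k-a_{k+1}}{a_k^\vartheta}\ge C''|z_{k+1}-z_k| .$$
So the orbit has finite length.

*Part 3.* The limit is a critical point of $f$. There $e_0=0$, so $\mathcal D(y)=b(\mathcal G(x))$. Hence $y$ is a global best response and $\nabla\Phi=\nabla_xf=0$.

At such a point let $P=D^2_{xx}f$ and $Q=-D^2_{yy}f=J_{\mathcal D}^\top Q_0J_{\mathcal D}$. Linearizing (1) shows that $\sigma>0$ is an eigenvalue of $D\Delta_\eta$ whenever the symmetric matrix
$$T(\sigma)=P+\frac\sigma\eta I+(1+\sigma)^2N\Big(Q+\frac\sigma\eta I\Big)^{-1}N^\top$$
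is singular. For $s>0$ we have $J_{\mathcal D}(Q+sI)^{-1}J_{\mathcal D}^\top=\big(Q_0+s(J_{\mathcal D}J_{\mathcal D}^\top)^{-1}\big)^{-1}$. Therefore
$$\lim_{\sigma\downarrow0}T(\sigma)=P+J_{\mathcal G}^\top N_0Q_0^{-1}N_0^\top J_{\mathcal G}=D^2\Phi ,$$
while $T(\sigma)\succ0$ for large $\sigma$. If $D^2\Phi$ has a negative eigenvalue, then $T(\sigma)$ is singular for some $\sigma>0$. The iteration map then has the eigenvalue $1+\tau\sigma>1$.

We now use [8, Theorem 2]: for a $C^1$ map of $\mathbb R^d$ with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Let $\chi$ be a cutoff with compact support in the domain, equal to one near $K$. For small $\tau$ the theorem applies to $z\mapsto z+\tau\chi\Delta_\eta$, which agrees with Algorithm 1 near $K$. ∎

## B Details regarding the cycles

We prove Theorem 2.4 by first treating the model interaction
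$$c_*(x,y)=x\cdot y-\tfrac12x_1^2y_2^2 .$$

### B.1 A closed orbit in the model

Let $n=2$ and $h(y)=y_1^2/(2\alpha)+\beta y_2^2/2$, with $\alpha,\beta>0$. For any $g$, the game $g+c_*-h$ is strongly concave in $y$ and responsive on $\mathbb R^2\times\mathbb R^2$, with
$$b_*(x)=\Big(\alpha x_1,\ \frac{x_2}{\beta+x_1^2}\Big),\qquad N=\begin{pmatrix}1&-2x_1y_2\\0&1\end{pmatrix}.$$
The equation $N^\top\dot x=-\nabla_yf$ reads
$$\dot x_1+x_1=y_1/\alpha,\qquad \dot x_2+x_2=(\beta+x_1^2+2x_1\dot x_1)\,y_2 , \tag{7}$$
and the equation $N\dot y=-\nabla_xf$ reads
$$\nabla g(x)=-\nabla_xc_*-N\dot y . \tag{8}$$
We choose a periodic solution of (7), and then construct $g$ to satisfy (8).

**The curve.** Let $\omega$ be large, and put $\theta=\omega t$, $T=2\pi/\omega$ and $\beta=\omega/8$. Set
$$x_1=\cos\theta,\qquad y_1=\alpha(x_1+\dot x_1),\qquad y_2=\cos3\theta-\sin\theta .$$
Then (7) holds if
$$\frac{dx_2}{d\theta}+\frac{x_2}{\omega}=\Big(\frac18-\sin2\theta+\frac{\cos^2\theta}{\omega}\Big)y_2 .$$
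The right side is a trigonometric polynomial with frequencies $1,3,5$. Let $x_2$ be the solution in this finite-dimensional space; it does not depend on $\alpha$. Since $d/d\theta$ is invertible on this space, $x_2$ converges as $\omega\to\infty$ to the mean-zero antiderivative of $(\frac18-\sin2\theta)y_2$.

**Its projection is embedded.** The even part of $(\frac18-\sin2\theta)y_2$ is $\frac18\cos3\theta+\sin\theta\sin2\theta$. Its integral from $0$ to $\theta$ is $\frac18\sin\theta+\frac12\sin^3\theta$. Hence, as trigonometric polynomials of bounded degree,
$$R(\theta):=\frac{x_2(\theta)-x_2(-\theta)}{2\sin\theta}\longrightarrow\frac18+\frac12\sin^2\theta .$$
For large $\omega$ we thus have $R>0$ everywhere. Two parameters with the same $x_1$ are equal or opposite modulo $2\pi$, so $R>0$ makes $\theta\mapsto x(\theta)$ injective on the circle. Where $dx_1/d\theta=0$ we have $dx_2/d\theta=\pm R\ne0$. So $x(t)$ is a smoothly embedded closed curve.

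**Its action vanishes.** We have
$$\oint\nabla_xc_*\cdot dx=\pi\alpha\omega+I,\qquad I=\oint\big(y_2\,dx_2-x_1y_2^2\,dx_1\big).$$
Since $\int_0^{2\pi}y_2^2\,d\theta=2\pi$ and $\int_0^{2\pi}y_2^2\sin2\theta\,d\theta=\pi$,
$$I\longrightarrow\int_0^{2\pi}y_2^2\Big(\frac18-\frac12\sin2\theta\Big)d\theta=-\frac\pi4 .$$
Fix $\omega$ so large that $R>0$ and $I<0$. With $\alpha=-I/(\pi\omega)>0$ we obtain $\oint\nabla_xc_*\cdot dx=0$.

**The minimizer's cost.** Let $r(t)$ be the right side of (8) along the curve. By (7), $N^\top\dot x=\nabla h-\nabla_yc_*$. Using $\oint dh=\oint dc_*=0$, we get
$$\int_0^Tr\cdot\dot x\,dt=-\oint\nabla_xc_*\cdot dx+\oint\nabla_yc_*\cdot dy=-2\oint\nabla_xc_*\cdot dx=0 .$$
Let $\nu(t)$ be a unit normal to $x(t)$, and let $u$ be any smooth $T$-periodic function. On a tubular neighborhood of the curve define
$$g\big(x(t)+s\nu(t)\big)=\chi(s)\Big(\int_0^tr\cdot\dot x\,dt'+s\,r(t)\cdot\nu(t)+\tfrac12u(t)s^2\Big), \tag{9}$$
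where $\chi$ is a cutoff equal to one near $0$. Extend $g$ by zero. The preceding identity makes $g$ well defined, and $\nabla g(x(t))=r(t)$. So for every $u$, our curve is a periodic orbit of the limit flow.

### B.2 Making the orbit attracting

We choose $u$ to control the linearization, in the spirit of the perturbation lemmas for Hamiltonian flows in [17].

Along the orbit $\nabla_yf=-N^\top\dot x\ne0$, so $\lambda\neq0$. By Theorem 2.1, the linearized flow preserves the flag $\mathbb RV\subset\ker\lambda\subset\mathbb R^4$, which does not depend on $u$. The monodromy acts by $1$ on $\mathbb RV$ and by $e^{-2T}$ on $\mathbb R^4/\ker\lambda$. Its determinant is $e^{-4T}$, because $d\lambda\wedge d\lambda$ is a volume form. The two remaining Floquet multipliers are therefore the eigenvalues of the induced map on the plane
$$\Pi_t=\ker\lambda/\mathbb RV ,$$
and their product is $e^{-2T}$ for every $u$. We claim that for some $u$ both have modulus $e^{-T}$.

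Put $v_t=(0,N^{-1}\nu(t))$ and $\ell_t(\xi,\zeta)=\nu(t)\cdot\xi$. Then $\lambda(v_t)=\dot x\cdot\nu=0$ and $\ell_t(V)=\ell_t(v_t)=0$. The vector $v_t$ is not parallel to $V$, since $\dot x\ne0$. The covector $\ell_t$ is not parallel to $\lambda$, since $\nabla_yf\ne0$. So $\ell_t$ induces a nonzero functional on $\Pi_t$ whose kernel is spanned by $v_t$.

The term with $u$ in (9) adds $u\,\nu\nu^\top$ to $D^2g$ along the curve. It therefore adds $-u(t)\,v_t\ell_t$ to $DV$. Let $M_t$ be the monodromy on $\Pi_t$ for $u=0$. There are two cases.

*Case 1: $\ell_t(M_tv_t)\ne0$ for some $t$.* Let $u$ be $a$ times a nonnegative bump of integral one, supported in $[t,t+\varepsilon]$. Since $(v_t\ell_t)^2=0$, the monodromy on $\Pi_t$ tends to $M_t(I-a\,v_t\ell_t)$ as $\varepsilon\to0$. The trace of this limit is $\operatorname{tr}M_t-a\,\ell_t(M_tv_t)$, and we choose $a$ to make it zero. For small $\varepsilon$, the monodromy has trace near zero and determinant $e^{-2T}$. Its eigenvalues are then complex conjugate, with modulus $e^{-T}$.

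*Case 2: $\ell_t(M_tv_t)=0$ for all $t$.* Then $v_t$ spans an eigenline of $M_t$ for every $t$. Choose $t_0$ with $x_1(t_0)=0$. Transporting these lines to $\Pi_{t_0}$ gives a continuous family of eigenlines of $M_{t_0}$.

This family is not constant. If it were, the linearized solution $(\xi,\zeta)$ starting at $v_{t_0}$ would satisfy $\nu\cdot\xi\equiv0$. But at $t_0$ we have $N=I$, $\xi=0$ and $\zeta=\nu$, so (7) gives
$$\frac{d}{dt}(\nu\cdot\xi)\Big|_{t_0}=\frac{\nu_1^2}{\alpha}+\beta\nu_2^2>0 .$$
Hence $M_{t_0}$ has infinitely many eigenlines. It is therefore scalar, equal to $\pm e^{-T}I$, and $u=0$ works.

In both cases the orbit is hyperbolic and attracting.

For $n>2$, keep the same $g(x_1,x_2)$ and add $\frac12\sum_{i\ge3}y_i^2$ to $h$. The new coordinates decouple and obey $\dot x_i=y_i-x_i$ and $\dot y_i=-y_i$. So for every $n\ge2$ we have a game $f_*=g+c_*-h$ with a hyperbolic attracting periodic orbit $\gamma_*$. It is strongly concave in $y$, and its best response $b_*$ is a diffeomorphism of $\mathbb R^n$.

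### B.3 Every violation reduces to the model

*Proof of Theorem 2.4.* Let $(x_0,y_0)$ be the given point and let $N_0$ be the mixed Hessian there. The vectors $\xi,\zeta$ are nonzero and $\xi^\top N_0\zeta=0$, so $n\ge2$. Rescale $\xi$ so that $\mathfrak S(\xi,\zeta)=-2$.

**Normal coordinates.** Introduce the separate local coordinates
$$\hat x=\nabla_yc(x,y_0)-\nabla_yc(x_0,y_0),\qquad \hat y=N_0^{-1}\big(\nabla_xc(x_0,y)-\nabla_xc(x_0,y_0)\big),$$
and put $\hat c=c(x,y)-c(x,y_0)-c(x_0,y)+c(x_0,y_0)$. This function vanishes when $\hat x=0$ or $\hat y=0$. It satisfies $\nabla_{\hat y}\hat c(\hat x,0)=\hat x$ and $\nabla_{\hat x}\hat c(0,\hat y)=\hat y$. Taylor's formula in each variable gives smooth functions $\rho_{ijkl}$ with
$$\hat c=\hat x\cdot\hat y+\sum_{i,j,k,l}\rho_{ijkl}(\hat x,\hat y)\,\hat x_i\hat x_j\hat y_k\hat y_l .$$

In these coordinates our vectors are $\hat\xi=N_0^\top\xi$ and $\hat\zeta=\zeta$, and $\hat\xi\cdot\hat\zeta=0$. Choose a basis $a_1,\dots,a_n$ with $a_1=\hat\xi$, $a_2\cdot\hat\zeta=1$, and $a_i\perp\hat\zeta$ for $i\ne2$. Use this basis for $\hat x$ and its dual basis for $\hat y$. The form of the expansion is preserved, and now $\hat\xi$ and $\hat\zeta$ are the first and second coordinate vectors. By (3), $\rho_{1122}(0,0)=-\frac12$.

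**Blow-up.** Substitute
$$\hat x=(\varepsilon x_1,\ \varepsilon^3x_2,\ \varepsilon^2x_3,\dots,\varepsilon^2x_n),\qquad \hat y=(\varepsilon^3y_1,\ \varepsilon y_2,\ \varepsilon^2y_3,\dots,\varepsilon^2y_n),$$
and let $c_\varepsilon=\varepsilon^{-4}\hat c$. The bilinear term and the monomial $\hat x_1^2\hat y_2^2$ carry the factor $\varepsilon^4$. Every other monomial $\hat x_i\hat x_j\hat y_k\hat y_l$ carries at least $\varepsilon^5$. Hence $c_\varepsilon\to c_*$ with all derivatives on compact sets.

Let $f_\varepsilon=g+c_\varepsilon-h$, with $g,h$ from B.2. Its limit field converges to that of $f_*$ in $C^1$ on compact sets. By the implicit function theorem for the Poincaré map, for small $\varepsilon$ it has a hyperbolic attracting periodic orbit $\gamma_\varepsilon$, and $\gamma_\varepsilon\to\gamma_*$.

**Responsiveness.** Choose an open ball $U$ such that $\gamma_*\subset U\times b_*(U)$, and an open ball $B$ containing $b_*(\overline U)$. For small $\varepsilon$ and all $x\in\overline U$, the function $f_\varepsilon(x,\cdot)$ is strongly concave on $B$ and has a critical point $b_\varepsilon(x)\in B$. Moreover $b_\varepsilon\to b_*$ in $C^1(\overline U)$.

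So $b_\varepsilon$ is a diffeomorphism from $U$ onto $W=b_\varepsilon(U)\subset B$, and $W$ contains any fixed compact subset of $b_*(U)$ once $\varepsilon$ is small. Thus $f_\varepsilon$ is responsive on $U\times W$, and this set contains $\gamma_\varepsilon$.

In the original coordinates, $\varepsilon^4f_\varepsilon$ equals $c$ plus a function of $x$ minus a function of $y$. Its domain shrinks to $(x_0,y_0)$ as $\varepsilon\to0$. It is responsive, and by Theorem 2.1 its limit flow has a hyperbolic attracting periodic orbit $\gamma$.

**Trapping the algorithm.** We now work in the original coordinates. Let $K$ be a compact neighborhood of $\gamma$ in the domain, without critical points of the game. By asymptotic stability there are an open neighborhood $O$ of $\gamma$ and constants $\delta,T_1>0$ such that every trajectory starting in $O$

- has distance at least $\delta$ from the complement of $K$ for all $t\ge0$, and
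- has distance at least $\delta$ from the complement of $O$ for all $t\ge T_1$.

On $K$ we have $\Delta_\eta=V+O(1/\eta)$. The discrete Gronwall inequality therefore gives, for small $\tau+1/\eta$ and uniformly in $z_0\in O$,
$$|z_k-\varphi_{k\tau}(z_0)|\le C(\tau+1/\eta)\qquad\text{for }k\tau\le T_1+1 .$$
Choose $\tau_0\le1$ and $\eta_0$ so that this estimate applies and $C(\tau_0+1/\eta_0)<\delta$. For $\tau\le\tau_0$ and $\eta\ge\eta_0$, an orbit starting in $O$ stays in $K$ for $\lceil T_1/\tau\rceil$ steps and is then in $O$ again. By induction it never leaves $K$. ∎

**Remark B.1.** The interaction $x\cdot y+\frac12x_1^2y_2^2$ is admissible on $\mathbb R^2\times\mathbb R^2$ and has $\mathfrak S=2\xi_1^2\zeta_2^2\ge0$. Repeat B.1 for it with $y_2=\cos3\theta+\sin\theta$. The limiting equation becomes $dx_2/d\theta=(\frac18+\sin2\theta)y_2$, and now $I=\oint(y_2\,dx_2+x_1y_2^2\,dx_1)$. The limits of $R$ and $I$ are unchanged, so we again obtain a periodic orbit.

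For large $\omega$ this game is strongly concave in $y$ on $\{|x_1|<2\}\times\mathbb R^2$. However, its best responses satisfy $|y_1|<2\alpha$, while the orbit reaches $|y_1|=\alpha\sqrt{1+\omega^2}$. So the surjectivity of $b$ cannot be omitted from Corollary 2.5.
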